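# On the limits of Error Reduction and Amplitude Flow from almost every initial guess

Claude

*Autonomous unpublished manuscript*

## Abstract

Error Reduction and Amplitude Flow are descent methods for complex phase retrieval with a common set of fixed points. We ask whether their iterates actually converge to one of these points. For Error Reduction this can fail, even for a noiseless problem with a unique solution. We prove that it holds for every injective measurement matrix $A$, all positive data outside an algebraic hypersurface and almost every initial guess. Moreover, the loss is then smooth at the limit and has a positive semidefinite Hessian there. Amplitude Flow may use any constant learning rate up to $\|A\|^{-2}$. No hypersurface has to be removed for smaller learning rates, for matrices that allow unique recovery or have full spark, or for the short-time Fourier transform with a generic window of any length. The main tool is that, for almost every initial guess, the Error Reduction iteration loses rank in its first step only.

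## 1 Introduction

In phase retrieval, a vector $x\in\mathbb C^d$ is to be recovered from the magnitudes

$$y=|Ax|+n, \tag{1}$$

where $A\in\mathbb C^{m\times d}$ is known and $n\in\mathbb R^m$ is noise. The problem is central to diffraction imaging [1] and, in particular, to ptychography [2].

Two standard algorithms are Error Reduction (ER) [3–5] and Amplitude Flow (AF) [6, 7]. The latter is gradient descent for the loss

$$\mathcal L_2(z)=\big\||Az|-y\big\|_2^2. \tag{2}$$

Melnyk [8] showed that, with the convention $0/0=0$, ER is a scaled gradient method for (2). Consequently, the two algorithms have the same fixed points, and the steps of ER tend to zero for every injective $A$. In [8] this is read as convergence to a fixed point. However, both iterations are discontinuous where an entry of $Az$ vanishes. This raises the question of the present paper: *is the limit a fixed point, and which fixed points occur?*

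Convergence of ER iterates can be derived from the Łojasiewicz inequality [9, 10]. These results do not exclude saddle points or limits with vanishing measurements. The general theorems on saddle avoidance [11, 12] require a continuously differentiable iteration whose Jacobian is invertible at least almost everywhere, and they fail without this condition [12, Remark 6]. The Jacobian of ER is invertible nowhere. The nonsmooth theory of [13] concerns weakly convex functions, and $\mathcal L_2$ is not weakly convex. McRae [14] analyzed the second-order critical points of $\mathcal L_2$, leaving aside whether algorithms for this nonsmooth loss reach them.

We show that the limit of ER need not be a fixed point. We then prove that, for every injective $A$, generic positive $y$ and almost every initial guess, both algorithms converge to a smooth fixed point with positive semidefinite Hessian. For several standard classes of matrices, the data need not be generic. In all these cases we also obtain a bound on the final value of the loss.

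Section 2 fixes the notation and recalls the algorithms. The results are stated in Section 3 and proved in Section 4. Section 5 concludes.

## 2 Notation and Preliminaries

### 2.1 Definitions

We write $[m]=\{1,\dots,m\}$ and denote the entrywise product by $\circ$. We set $\operatorname{sgn}\alpha=\alpha/|\alpha|$ and $\operatorname{sgn}0=0$. Functions and inequalities are applied to vectors entrywise, and $\preceq$ is the semidefinite order.

We regard $\mathbb C^d$ as a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}(u^*v)$ and norm $\|\cdot\|$. Jacobians, Hessians and their ranks refer to this real structure. The words *null* and *almost every* refer to Lebesgue measure.

### 2.2 Phase retrieval and ptychography

Throughout, $A$ is injective with nonzero rows $a_k^*$, and $y\ge0$, $y\ne0$. We put

$$K=\{k:y_k>0\},\qquad \sigma_k(z)=\operatorname{sgn}(a_k^*z),\qquad \Omega=\{z: a_k^*z\neq0\text{ for all }k\in K\}.$$

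The loss is real analytic on $\Omega$. This set is connected, since its complement is a finite union of subspaces of real codimension two.

The matrix $A$ *allows unique recovery* if $|Az|=|Az'|$ implies $z'=\alpha z$ with $|\alpha|=1$. It has *full spark* if any $d$ of its rows are linearly independent.

Let $F$ be the discrete Fourier matrix and let $(S_sw)_l=w_{l-s}$, with indices modulo $d$. The ptychographic matrix with window $w\in\mathbb C^d$ and distinct positions $s_1,\dots,s_R\in[d]$ is

$$A=\begin{bmatrix}F\operatorname{diag}(S_{s_1}w)\\ \vdots\\ F\operatorname{diag}(S_{s_R}w)\end{bmatrix}. \tag{3}$$

For $R=d$ it is the short-time Fourier transform (STFT). We call $w$ *admissible* if, for some $\ell\in[d]$,

$$\operatorname{supp}w\subseteq[\ell]\quad\text{and}\quad F(w\circ\overline{S_jw})\text{ has no zero entry for }|j|<\ell. \tag{4}$$

This is the usual condition in direct methods for the STFT, see e.g. [15]. It holds for almost every window supported in $[\ell]$, because each entry in (4) is a nonzero polynomial in $w$ and $\bar w$.

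### 2.3 Error Reduction and Amplitude Flow

The generalized Wirtinger gradient of the loss is $\nabla\mathcal L_2(z)=A^*(Az-y\circ\operatorname{sgn}(Az))$. We study the iteration

$$z^{t+1}=G(z^t),\qquad G(z)=z-M\nabla\mathcal L_2(z),\qquad 0\prec M\preceq(A^*A)^{-1}, \tag{5}$$

with a fixed Hermitian matrix $M$. The choice $M=\mu I$ with $0<\mu\le\|A\|^{-2}$ is AF. By [8, Lemma 2], the choice $M=(A^*A)^{-1}$ is ER, that is, $G(z)=A^\dagger(y\circ\operatorname{sgn}(Az))$.

Convexity of $z\mapsto\sum_k y_k|a_k^*z|$ gives $\mathcal L_2(z+h)\le\mathcal L_2(z)+2\langle\nabla\mathcal L_2(z),h\rangle+\|Ah\|^2$. This yields the descent property known from [7, 8],

$$\mathcal L_2(G(z))\le\mathcal L_2(z)-\|M^{-1/2}(G(z)-z)\|^2. \tag{6}$$

We call $p$ a *second-order fixed point* if $p\in\Omega$, $\nabla\mathcal L_2(p)=0$ and the Hessian of $\mathcal L_2$ at $p$ is positive semidefinite. The last condition reads

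$$\sum_{k\in K}\frac{y_k}{|a_k^*p|}\Big(\operatorname{Im}\big(\overline{\sigma_k(p)}\,a_k^*h\big)\Big)^2\le\|Ah\|^2\quad\text{for all }h\in\mathbb C^d. \tag{7}$$

This notion does not depend on $M$.

## 3 Results

We begin with the negative answer.

**Proposition 1** *There are a matrix $A\in\mathbb C^{4\times2}$ that allows unique recovery, noiseless data $y>0$ and a nonempty open set of initial guesses in $\mathbb R^2$ for which ER converges to a point that is not a fixed point.*

These initial guesses form a null subset of $\mathbb C^2$. To show that such behavior is exceptional, one would like to pull null sets back along the iteration. But ER maps the whole space into a null set, since its Jacobian has rank at most $\min\{m,2d-1\}$. The next theorem states that no further collapse takes place.

**Theorem 2** *Let $A$ be injective, $y\geq 0$, and let $r$ be the maximal rank of $DG$ on $\Omega$. For almost every $z^0\in\mathbb C^d$, all iterates of (5) lie in $\Omega$ and*

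$$\operatorname{rank}D(G^t)(z^0)=r\quad\text{for all }t\ge1.$$

In particular, almost no trajectory depends on the convention for $0/0$. We can now state the main result.

**Theorem 3** *Let $A$ be injective and $y\ge0$. For almost every $z^0\in\mathbb C^d$, the iterates of (5) converge, and their limit $p$ is a second-order fixed point whenever $p\in\Omega$. Moreover, $p\in\Omega$ for almost every $z^0$ in each of the following cases:*

*(i) $y>0$ and $f_A(y)\ne0$, where $f_A$ is a nonzero polynomial depending only on $A$;*

*(ii) $M\prec(A^*A)^{-1}$, as for AF with $\mu<\|A\|^{-2}$;*

*(iii) $A$ has full spark;*

*(iv) $y>0$ and $A$ allows unique recovery;*

*(v) $y>0$ and $A$ is the STFT with an admissible window.*

Case (i) applies with probability one if the noisy data have a density on $(0,\infty)^m$. It needs nothing beyond injectivity, so it covers ptychography and Fourier measurements with a support constraint in any spatial dimension. The other cases also cover noiseless data, and they give the following for (3).

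**Corollary 4** *ER and AF converge to a second-order fixed point from almost every initial guess*

*(a) for the matrix (3) with almost every $w\in\mathbb C^d$, all positions and all $y\ge0$;*

*(b) for the STFT with any $\ell\in[d]$, almost every $w$ supported in $[\ell]$ and all $y>0$.*

Theorem 3 also bounds the error that remains. Note that $\mathcal L_2(0)=\|y\|^2$.

**Corollary 5** *In each of the cases (i)–(v), almost every $z^0$ satisfies*

$$\lim_{t\to\infty}\mathcal L_2(z^t)\le\tfrac12\Big(\|y\|^2+\min_z\mathcal L_2(z)\Big). \tag{8}$$

*For every $c<1/2$, there are a full spark matrix with $A^*A=I$ and noiseless data such that $\lim_t\mathcal L_2(z^t)>c\|y\|^2$ on a nonempty open set of initial guesses.*

The step from (7) to (8) uses a known averaging argument, see [14, Lemma 1]. Related bounds for second-order points on products of spheres appear in [16, 17]. Our contribution to (8) is that the unmodified algorithms attain it.

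One situation remains undecided. For ER, or for AF with $\mu=\|A\|^{-2}$, we do not know whether $p\in\Omega$ almost surely when none of (i)–(v) holds. For a general matrix, this may include noiseless data.

## 4 Proofs

### 4.1 Proofs of Proposition 1 and corollaries

*Proof of Proposition 1* Let $A$ have the rows $(1,0)$, $\sqrt3\,(-1,1)$ and $\sqrt{3/2}\,(1,\pm i)$. The four magnitudes $|Az|$ determine $zz^*$, so $A$ allows unique recovery. Take $y=|Ax|$ with $x=(-3,4)$.

Let $z$ be a positive multiple of $(\sin\varphi,\cos\varphi)$ with $0<\varphi<\pi/4$. Then

$$(A^*A)^{-1}=\frac1{33}\begin{bmatrix}6&3\\3&7\end{bmatrix},\qquad A^*(y\circ\operatorname{sgn}(Az))=\begin{bmatrix}-18\\21\end{bmatrix}+15\begin{bmatrix}\sin\varphi\\ \cos\varphi\end{bmatrix}.$$

With $\tau=\tan(\varphi/2)<3/7$, we obtain

$$G(z)=\begin{bmatrix}0\\6\end{bmatrix}+\frac5{11}\sin\varphi\begin{bmatrix}6-3\tau\\3-7\tau\end{bmatrix}.$$

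The new angle satisfies $0<\tan\varphi'\le\frac5{11}\sin\varphi$, so the iterates converge to $(0,6)$. However, $G(0,6)=(-6/11,\,63/11)$. $\square$

*Proof of Corollary 4* For almost every $w\in\mathbb C^d$, any $d$ of the $d^2$ time-frequency shifts of $w$ are linearly independent [18]. Hence (3) has full spark and (a) follows from case (iii). Part (b) is case (v). $\square$

*Proof of Corollary 5* Let $p$ be a second-order fixed point. From $\langle p,\nabla\mathcal L_2(p)\rangle=0$ we get $\sum_ky_k|a_k^*p|=\|Ap\|^2$ and $\mathcal L_2(p)=\|y\|^2-\|Ap\|^2$. Adding (7) for $h$ and $ih$ gives

$$\sum_{k\in K}\frac{y_k}{|a_k^*p|}|a_k^*h|^2\le2\|Ah\|^2.$$

By the Cauchy–Schwarz inequality, $\sum_ky_k|a_k^*h|\le\sqrt2\,\|Ap\|\|Ah\|$. Therefore $\mathcal L_2(h)\ge\|y\|^2-2\|Ap\|^2=2\mathcal L_2(p)-\|y\|^2$ for all $h$, which proves (8).

For the second claim, choose $\gamma\in(0,1)$ with $c<1-\gamma^2<1/2$. Let $A$ have the rows $(\gamma,e^{2\pi ij/3})/\sqrt3$, $j\in[3]$, and $(\sqrt{1-\gamma^2},0)$, and take $x=(0,1)$. Then $A$ has full spark, $A^*A=I$ and $\|y\|=1$. Near the circle $\{|z_1|=\gamma,\ z_2=0\}$, we have

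$$\mathcal L_2(z)=1-\gamma^2+(|z_1|-\gamma)^2+\Big(1-\frac1{2\gamma|z_1|}\Big)|z_2|^2+\mathcal O(|z_2|^3).$$

Since $2\gamma^2>1$, the loss grows quadratically with the distance to the circle in an open neighborhood $V$ of it. The map $G$ fixes the circle pointwise and is continuous near it. By (6), the set $\{z\in V:\mathcal L_2(z)<1-\gamma^2+\eta\}$ is therefore invariant for small $\eta>0$. On this set, $\mathcal L_2\ge1-\gamma^2>c$. $\square$

### 4.2 Proof of Theorem 2

The substitution $z=M^{1/2}\tilde z$ replaces $A$ by $AM^{1/2}$ and $M$ by $I$. It preserves null sets, ranks, second-order fixed points and the vectors $Az^t$. In Sections 4.2 and 4.3 we therefore assume $M=I$. With $C=I-A^*A\succeq0$, we have

$$G(z)=Cz+\sum_{k\in K}y_k\sigma_k(z)a_k. \tag{9}$$

On $\Omega$, the Jacobian $J=DG$ is the positive semidefinite operator

$$J(z)h=Ch+\sum_{k\in K}\frac{y_k}{|a_k^*z|}\langle v_k(z),h\rangle v_k(z),\qquad v_k(z)=i\sigma_k(z)a_k, \tag{10}$$

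and the Hessian of $\mathcal L_2$ is $2(I-J)$.

Merging parallel rows, we can write $G(z)=Cz+\sum_{k=1}^N\operatorname{sgn}(b_k^*z)b_k$ with nonzero, pairwise non-parallel vectors $b_k$. For $\varepsilon\in\{\pm1\}^N$ and $z\in\Omega$, put

$$G_\varepsilon(z)=Cz+\sum_{k=1}^N\varepsilon_k\frac{b_kb_k^*z}{|b_k^*z|}.$$

**Lemma 6** *Let $g$ be a real polynomial on $\mathbb C^d\times\mathbb C^d$. If $g(z,G(z))=0$ on a set of positive measure, then $g(z,G_\varepsilon(z))=0$ for all $z\in\Omega$ and all $\varepsilon$.*

*Proof* Expanding the polynomial gives

$$g(z,G_\varepsilon(z))=\sum_{T\subseteq[N]}g_T(z)\prod_{k\in T}\varepsilon_k|b_k^*z|,$$

where the $g_T$ are real rational functions that are regular on $\Omega$ and independent of $\varepsilon$. For $\varepsilon=(1,\dots,1)$, this analytic function vanishes on all of the connected set $\Omega$.

The polynomials $|b_k^*z|^2$ are irreducible over $\mathbb R$ and pairwise non-proportional. Hence no nonempty product of distinct ones is the square of a rational function. By the standard description of multiquadratic field extensions, the $2^N$ products $\prod_{k\in T}|b_k^*z|$ are linearly independent over the rational functions. Thus all $g_T$ vanish. $\square$

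For $t\geq1$, let $\Omega_t$ be the open set of all $z$ with $z,G(z),\dots,G^{t-1}(z)\in\Omega$ and $\operatorname{rank}D(G^t)(z)=r$.

**Lemma 7** *The complement of $\Omega_2$ is null.*

*Proof* Suppose that $b_k^*G(z)=0$ on a set of positive measure. By Lemma 6, $b_k^*G_\varepsilon(z)=0$ for all $\varepsilon$. This is impossible, since flipping $\varepsilon_k$ changes the value by a number of modulus $2\|b_k\|^2$. Hence $G(z)\in\Omega$ for almost every $z$.

Let $\Pi$ be the orthogonal projection onto $\ker C$. By (10),

$$\operatorname{im}J(z)=\operatorname{im}C\oplus i\operatorname{span}_{\mathbb R}\{\Pi b_kb_k^*z:k\in[N]\}.$$

Put $q=r-\dim_{\mathbb R}\operatorname{im}C$. If $q=0$, all $J(z)$ have the same image and the claim follows. Otherwise, order the $b_k$ so that the real exterior product

$$\Psi(z)=\Pi b_1b_1^*z\wedge\dots\wedge\Pi b_qb_q^*z$$

is not identically zero. This is a homogeneous polynomial map of degree $q$.

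The number $\langle\Psi(z),\Psi(z')\rangle$ is the determinant of the inner products between the two families of vectors. If it is nonzero for $z,z'\in\Omega$, then no nonzero vector of $\operatorname{im}J(z)$ is orthogonal to $\operatorname{im}J(z')$, and $J(z')J(z)$ has rank $r$. It thus suffices to show that $\langle\Psi(z),\Psi(G(z))\rangle\ne0$ almost everywhere.

Assume the contrary. By Lemma 6, $\langle\Psi(z),\Psi(G_\varepsilon(z))\rangle=0$ for all $z\in\Omega$ and all $\varepsilon$. Multiply by $\varepsilon_1\cdots\varepsilon_q$ and average over $\varepsilon$. Since $\Psi$ has degree $q$, only the coefficient of $\varepsilon_1\cdots\varepsilon_q$ survives. After division by $\prod_{k\le q}|b_k^*z|$, we get

$$\phi(\tau):=\big\langle\omega(\tau),\ \partial_{\tau_1b_1}\cdots\partial_{\tau_qb_q}\Psi\big\rangle=0,\qquad \omega(\tau):=\Pi\tau_1b_1\wedge\dots\wedge\Pi\tau_qb_q, \tag{11}$$

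for $\tau_k=\operatorname{sgn}(b_k^*z)$. Here $\partial_v$ is the directional derivative, so the $q$-fold derivative of $\Psi$ does not depend on the point.

Where $\Psi(z)\ne0$, the vectors $i\tau_kb_k$, $k\le q$, are independent over $\mathbb R$. There, $z\mapsto\tau$ is a submersion into the $q$-torus. The trigonometric polynomial $\phi$ thus vanishes on an open set, and (11) holds on the whole torus.

On the other hand, $bb^*z=\langle b,z\rangle b+\langle ib,z\rangle ib$ gives

$$\Psi(z)=\sum_{\tau\in\{1,i\}^q}\omega(\tau)\prod_{k=1}^q\langle\tau_kb_k,z\rangle.$$

Let $\Psi_\alpha$ be the components of $\Psi$ in an orthonormal basis, and let $\psi_{\alpha,\beta}$ be their coefficients in orthonormal real coordinates of $z$. Replacing these coordinates by partial derivatives in the last formula, we find

$$\sum_{\tau\in\{1,i\}^q}\phi(\tau)=\sum_\alpha\Psi_\alpha(\partial)\Psi_\alpha=\sum_{\alpha,\beta}\beta!\,\psi_{\alpha,\beta}^2.$$

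This is the squared Fischer norm of $\Psi$. It is positive, which contradicts (11). $\square$

*Proof of Theorem 2* Let $t\ge0$ and $z\in\Omega_{t+1}$, so that $G^t(z)\in\Omega_1$. By the constant rank theorem, $G^t(z)$ has arbitrarily small open neighborhoods $V\subseteq\Omega_1$ such that $\Sigma=G(V)$ is an $r$-dimensional submanifold and $G:V\to\Sigma$ is a surjective submersion. Choose an open neighborhood $V_0\subseteq\Omega_{t+1}$ of $z$ with $G^t(V_0)\subseteq V$. Then $G^{t+1}:V_0\to\Sigma$ is a submersion as well. For Borel sets $B\subseteq\Sigma$, Fubini's theorem gives

$$V\cap G^{-1}(B)\text{ null}\ \Longrightarrow\ B\text{ null in }\Sigma\ \Longrightarrow\ V_0\cap G^{-(t+1)}(B)\text{ null}. \tag{12}$$

Let $B$ consist of the points of $\Sigma$ that lie outside $\Omega$ or at which $J$ is not injective on the tangent space of $\Sigma$. The first set in (12) is then $V\setminus\Omega_2$, which is null by Lemma 7. The last one is $V_0\setminus\Omega_{t+2}$. Countably many sets $V_0$ cover $\Omega_{t+1}$, so $\Omega_{t+1}\setminus\Omega_{t+2}$ is null. By induction, every $\Omega_t$ has a null complement. $\square$

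For an open set $U\subseteq\Omega$, define the Borel set $W(U)=\{z:G^t(z)\in U\text{ for all }t\ge0\}$. Null sets of this form can be pulled back.

**Lemma 8** *If $W(U)$ is null, then $G^{-t}(W(U))$ is null for every $t\ge0$.*

*Proof* For $z\in\Omega_{t+1}\cap G^{-t}(W(U))$, apply (12) with $V\subseteq U$ and $B=\Sigma\cap W(U)$. The first set in (12) is contained in $W(U)$, and the last one contains $V_0\cap G^{-t}(W(U))$. A countable cover by sets $V_0$ completes the proof. $\square$

### 4.3 Behavior near the limit

We first show that the phases converge together with the iterates, even for measurements that tend to zero.

**Lemma 9** *If all iterates lie in $\Omega$, then $z^t\to p\ne0$ and $\sigma_k(z^t)\to\sigma_k$ for $k\in K$, where*

$$a_k^*p=|a_k^*p|\sigma_k\quad(k\in K),\qquad A^*Ap=\sum_{k\in K}y_k\sigma_ka_k. \tag{13}$$

*Furthermore, for every nonempty $T\subseteq K$ there is $\zeta\in\mathbb C^d$ with*

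$$a_k^*\zeta=|a_k^*\zeta|\sigma_k\quad(k\in T),\qquad\sum_{k\in T}|a_k^*\zeta|^2=1. \tag{14}$$

*Proof* Convergence of $z^t$ follows by the standard argument of [19], used for ER in [9, 10]. By (6), the iterates are bounded and $\nabla\mathcal L_2(z^t)\to0$. Let $p$ be a cluster point and $e_t=\mathcal L_2(z^t)-\mathcal L_2(p)$. If some $e_t=0$, the sequence is eventually constant, so assume $e_t>0$.

The loss is continuous and semialgebraic. By [20, Theorem 3.1], there are $\theta\in[0,1)$ and $c>0$ with $|\mathcal L_2(z)-\mathcal L_2(p)|^\theta\le c\|\nabla\mathcal L_2(z)\|$ for $z\in\Omega$ near $p$. For $z^t$ in this neighborhood, (6) gives

$$e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)e_t^{-\theta}\|z^{t+1}-z^t\|^2\ge\frac{1-\theta}c\|z^{t+1}-z^t\|.$$

Summing from an iterate sufficiently close to $p$ shows that the sequence stays in the neighborhood and has finite length. Hence $z^t\to p$.

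Let $\sigma$ be a cluster point of the phases. It satisfies (13) by (9). Along a further subsequence, the normalized vectors $(a_k^*z^t)_{k\in T}$ converge within the subspace $\{(a_k^*\zeta)_{k\in T}:\zeta\in\mathbb C^d\}$, which gives (14).

If $\sigma'\neq\sigma$ is another cluster point, then $\sum_ky_k(\sigma_k-\sigma_k')a_k=0$ by (13). Take the inner product with the vector $\zeta$ for $T=\{k:\sigma_k\ne\sigma_k'\}$. This yields $\sum_{k\in T}y_k|a_k^*\zeta|(1-\operatorname{Re}\bar\sigma_k\sigma_k')=0$, which is impossible. Finally, the choice $T=K$ gives $\langle A^*Ap,\zeta\rangle>0$, so $p\ne0$. $\square$

We call $(p,\sigma)$ a *limit pair*. For $0<\delta<1$, we put

$$Z=\{k\in K:a_k^*p=0\},\qquad U_\delta=\{z\in\Omega:\|z-p\|<\delta,\ |\sigma_k(z)-\sigma_k|<\delta\text{ for }k\in K\}.$$

The set $U_\delta$ is open and convex, since each phase condition describes a convex sector.

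**Lemma 10** *Let $(p,\sigma)$ be a limit pair. Then $W(U_\delta)$ is null for small $\delta$ in each of the following situations:*

*(a) $Z=\emptyset$ and $p$ is not a second-order fixed point;*

*(b) $Z\ne\emptyset$ and the vectors $a_k$, $k\in Z$, are linearly independent;*

*(c) $Z\ne\emptyset$ and every $h\in\ker C$ satisfies*

$$\operatorname{Im}(\bar\sigma_ka_k^*h)=0\text{ for all }k\in K\quad\Longrightarrow\quad a_k^*h=0\text{ for all }k\in Z. \tag{15}$$

*Proof* In each case we choose a nonzero real subspace $E$. Let $P$ be the orthogonal projection onto $E$, let $Q=I-P$, and consider the cone $\mathcal C=\{h:\|Qh\|\le\|Ph\|\}$. By Fubini's theorem, it suffices to show that the intersection $\Gamma$ of $W(U_\delta)$ with any translate of $E$ is null in that translate.

For $z,z'\in U_\delta$, write $h=z-z'$ and $h^+=G(z)-G(z')$. By convexity of $U_\delta$,

$$h^+=\int_0^1J(z'+sh)h\,ds. \tag{16}$$

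Let $v_k=i\sigma_ka_k$. Let $G_0$ be the map (9) without the terms $k\in Z$, which is smooth near $p$. All constants below are independent of small $\delta$.

(a) This is the classical cone argument. The point $p$ is fixed by (13), so the largest eigenvalue $\lambda$ of $J(p)$ exceeds $1$. Let $E$ be its eigenspace, and let $\lambda'<\lambda$ be the norm of $J(p)$ on $E^\perp$. For $h\in\mathcal C$, (16) gives

$$\|Ph^+\|\ge(\lambda-\mathcal O(\delta))\|Ph\|,\qquad\|Qh^+\|\le(\lambda'+\mathcal O(\delta))\|Ph\|.$$

Differences in $\mathcal C$ thus remain in $\mathcal C$ and grow geometrically. Since $U_\delta$ is bounded, $\Gamma$ contains at most one point.

(b) Let $E=\operatorname{span}_{\mathbb R}\{v_k:k\in Z\}$. On $U_\delta$ we have $|a_k^*z|\le\delta\|a_k\|$ for $k\in Z$. By (10), $\langle h,J(z)h\rangle\ge c\|h\|^2/\delta$ for $h\in\mathcal C$, with some $c>0$. Hence $\|h\|=\mathcal O(\delta)\|h^+\|$ by (16).

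With $\Delta_k=\sigma_k(z)-\sigma_k(z')$, we have

$$h^+=\sum_{k\in Z}y_k\Delta_ka_k+\mathcal O(\|h\|),$$

so $|\Delta_k|=\mathcal O(\|h^+\|)$ by independence. The chord $\Delta_k$ is orthogonal to $\sigma_k(z)+\sigma_k(z')$, which implies $|\operatorname{Re}(\bar\sigma_k\Delta_k)|\le\delta|\Delta_k|$. Therefore $\|Qh^+\|=\mathcal O(\delta)\|h^+\|$. For small $\delta$ we get $h^+\in\mathcal C$ and $\|h^+\|\ge2\|h\|$. Again, $\Gamma$ contains at most one point.

(c) Here we use expansion of volume instead of distance. Let

$$E=\operatorname{im}C+\operatorname{span}_{\mathbb R}\{v_k:k\in K\},\qquad\nu=\dim E.$$

Since $\langle v_k,h\rangle=\operatorname{Im}(\bar\sigma_ka_k^*h)$, the assumption means that $\mathbb Ca_k\subseteq E$ for $k\in Z$. Hence $QG=QG_0$. As $Q\,DG_0(p)=0$, the map $QG$ has Lipschitz constant $\mathcal O(\delta)$ on $U_\delta$.

The weights in (10) are bounded below on $U_\delta$, and $v_k(z)=v_k+\mathcal O(\delta)$. Thus there is $c>0$ with $\langle h,J(z)h\rangle\ge c\|h\|^2$ for all $z\in U_\delta$ and $h\in\mathcal C$. It follows that $\|J(z)h\|\ge c\|h\|$ and, by (16), that $\|h^+\|\ge c\|h\|$. The $Q$-components of both vectors are $\mathcal O(\delta)\|h\|$. For small $\delta$, the set $\mathcal C\setminus\{0\}$ is therefore preserved, both for tangent vectors and for differences.

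Let $E'\subseteq\mathcal C$ be a subspace of dimension $\nu$, so that $P$ maps it onto $E$. All singular values of $J(z)$ on $E'$ are at least $c$. Fix $k\in Z$ and choose $h\in E'$ with $Ph=v_k(z)$, which is possible since $v_k(z)\in E$. Then $\|h\|^2\le2\|a_k\|^2$, and (10) gives

$$\frac{\|J(z)h\|}{\|h\|}\ge\frac{\langle h,J(z)h\rangle}{\|h\|^2}\ge\frac{y_k\|a_k\|}{2\delta}.$$

Consequently, $J(z)$ multiplies $\nu$-dimensional volume on $E'$ by at least $c^{\nu-1}y_k\|a_k\|/(2\delta)$. This factor exceeds $2$ for small $\delta$.

It follows that $PG^t$ is smooth near $\Gamma$ and injective on $\Gamma$. On $\Gamma$, its Jacobian determinant along $E$ has modulus at least $2^{t-\nu/2}$. It maps $\Gamma$ into a ball of radius $\delta$ in $E$. By the area formula, $2^{t}\operatorname{vol}_\nu(\Gamma)$ is bounded in $t$, so $\operatorname{vol}_\nu(\Gamma)=0$. $\square$

### 4.4 Proof of Theorem 3

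It remains to verify (15). Properties (13) and (14), and the validity of (15) for all $h\in\mathbb C^d$, are unaffected by the substitution of Section 4.2. We may therefore return to the original matrix $A$.

The next proof combines Sard's theorem, a common route to generic properties in optimization [21], with a symmetry of the derivatives with respect to the data.

**Lemma 11** *There is a nonzero polynomial $f_A$ with the following property. If $y>0$ and $f_A(y)\ne0$, then every limit pair satisfies (15) for all $h\in\mathbb C^d$.*

*Proof* The triples $(p,\sigma,y)$ with $y>0$, $|\sigma_k|=1$ and (13) form a semialgebraic set. Partition it into finitely many smooth semialgebraic submanifolds on each of which $Z$ is constant [22, Proposition 2.9.10]. By Sard's theorem, the critical values of their projections onto $y$ form a semialgebraic null set. This set lies in the zero set of a nonzero polynomial $f_A$.

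Consider a triple with $f_A(y)\ne0$. The projection is a submersion there. Hence $p$ and $\sigma$ extend to smooth functions of the nearby data that satisfy (13) with the same set $Z$. The functions $\rho_k=\bar\sigma_ka_k^*p$ are real and smooth, vanish identically for $k\in Z$, and satisfy

$$\sum_{k=1}^m(\rho_k-y_k)\sigma_ka_k=0.$$

We differentiate this identity with respect to $y_j$. At any of the nearby data, we then take the inner product with a vector $h$ such that $a_k^*h=\xi_k\sigma_k$ with all $\xi_k$ real. Since $\operatorname{Re}(\bar\sigma_k\partial_j\sigma_k)=0$, we obtain

$$\xi_j=\sum_{k=1}^m\xi_k\,\partial_j\rho_k. \tag{17}$$

The choice $h=p$ gives $\rho_j=\partial_j\big(\frac12\|\rho\|^2\big)$. So $\rho$ is a gradient, and $\partial_j\rho_k=\partial_k\rho_j$ for all $j,k$. For $j\in Z$ these derivatives vanish. By (17), $\xi_j=0$ for every $h$ as above, which is (15). $\square$

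**Lemma 12** *Let $A$ be the STFT with an admissible window and $y>0$. Then every limit pair satisfies (15) for all $h\in\mathbb C^d$.*

*Proof* Call two indices *close* if their cyclic distance is less than $\ell$. An *island* of a vector is its restriction to a connected component of its support with respect to closeness. The support of a row of $A$ meets at most one island of a given vector.

We first claim that $\operatorname{Im}(\overline{A\eta}\circ A\zeta)=0$ implies

$$\zeta=\sum_jc_j\eta^{(j)}+\zeta',\qquad c_j\in\mathbb R, \tag{18}$$

where $\eta^{(j)}$ are the islands of $\eta$ and no index in $\operatorname{supp}\zeta'$ is close to $\operatorname{supp}\eta$.

Indeed, the matrix $X=\zeta\eta^*-\eta\zeta^*$ satisfies $a_k^*Xa_k=0$ for all $k$. As in [15], Fourier inversion in the frequency gives

$$\sum_lw_{l-s}\bar w_{l-j-s}X_{l,l-j}=0\quad\text{for all }s,j.$$

By (4), these cyclic correlations are invertible for $|j|<\ell$. Thus $\zeta_l\bar\eta_{l'}=\eta_l\bar\zeta_{l'}$ for all close $l,l'$. If $\eta_{l'}\ne0$, the case $l=l'$ shows that $\zeta_{l'}/\eta_{l'}$ is real. Then $\zeta_l=(\zeta_{l'}/\eta_{l'})\eta_l$ for all $l$ close to $l'$, and (18) follows.

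Now let $h$ satisfy the premise of (15). By (13) and (18), $h=\sum_jc_jp^{(j)}+h'$. If $h'=0$, each $a_k^*h$ is a multiple of $a_k^*p$, and (15) holds.

Otherwise, let $\eta$ be an island of $h'$. It is also an island of $h$. On the nonempty set $T=\operatorname{supp}(A\eta)$ we have $a_k^*p=0$ and $a_k^*\eta=a_k^*h\in\mathbb R\sigma_k$. Take $\zeta$ from (14) for this $T$. Then $\operatorname{Im}(\overline{A\eta}\circ A\zeta)=0$, so by (18) there is a real $c$ with $a_k^*\zeta=c\,a_k^*\eta$ for $k\in T$. The inner product of (13) with $c\eta$ gives

$$0=\langle Ap,cA\eta\rangle=\sum_{k\in T}y_k|a_k^*\zeta|>0,$$

a contradiction. $\square$

*Proof of Theorem 3* By Theorem 2 and Lemma 9, almost every trajectory stays in $\Omega$ and has a limit pair.

Let $\mathcal B$ be the set of limit pairs to which Lemma 10 applies. For each of them, fix $\delta$ such that $W(U_\delta)$ is null. By Lindelöf's lemma, countably many of the neighborhoods

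$$\{(p',\sigma'):\|p'-p\|<\delta,\ |\sigma'_k-\sigma_k|<\delta\text{ for }k\in K\}$$

cover $\mathcal B$. A trajectory with a limit pair in $\mathcal B$ eventually enters one of the corresponding sets $W(U_\delta)$. By Lemma 8, the initial guesses of such trajectories form a null set.

Lemma 10(a) now proves the first assertion. For the second, we check that every limit pair with $Z\ne\emptyset$ belongs to $\mathcal B$.

In cases (i) and (v), Lemma 10(c) applies by Lemmas 11 and 12. In case (ii), it applies because $\ker C=\{0\}$. In case (iii), $p\ne0$ forces $|Z|<d$, so Lemma 10(b) applies.

In case (iv), the premise of (15) implies $|A(p+ih)|=|A(p-ih)|$. Hence $p+ih=\alpha(p-ih)$ for some $\alpha$, and $\alpha\ne-1$ since $p\ne0$. Thus $h\in\mathbb Cp$, so (15) holds and Lemma 10(c) applies. $\square$

## 5 Conclusion

The limit of Error Reduction need not be a fixed point. For every injective matrix and generic positive data, however, Error Reduction and Amplitude Flow converge to a second-order fixed point from almost every initial guess. The same holds without genericity in cases (ii)–(v) of Theorem 3. Whether Error Reduction almost surely avoids limits outside $\Omega$ for all injective matrices and all nonnegative data remains open.
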